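\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\intR}{\int_\R}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Gaussian test function for finite-time blow-up\\ in superlinear consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-based optimization (CBO) with superlinear drift is described, for many particles, by a Fokker--Planck equation of Kaniadakis--Quarati type. Franceschi, Pareschi and Zanella showed that in one dimension, when the drift exponent exceeds two and the consensus point is identified with the minimizer, solutions of any mass lose $L^2$-regularity in finite time. We give a shorter proof, which consists of testing the equation against a Gaussian and applying H\"older's inequality once. It yields a smaller bound on the blow-up time and allows an explicit error in the consensus point. A variant of the test function covers every positive exponent and every noise level, as well as the model with power-law diffusion in the range where its critical mass is finite.
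\end{abstract}

\noindent\textbf{Keywords}: consensus-based optimization, nonlinear Fokker--Planck equations, finite-time blow-up, Kaplan's method, critical mass

\tableofcontents

\section{Introduction}

Many derivative-free optimization methods let a population of agents explore the search space and exchange information on the cost. In consensus-based optimization (CBO), proposed in~\cite{PTTM}, the agents move towards a weighted average of their positions while subject to noise. The rule is simple enough to have a mean-field description, on which much of the convergence theory rests~\cite{CCTT,FKR}.

Franceschi, Pareschi and Zanella~\cite{FPZ} let the attraction grow with a power $\alpha$ of the local density, as in the Kaniadakis--Quarati model for bosons~\cite{KQ}. Drifts of this kind can create singularities. Without diffusion, all one-dimensional solutions condense in finite time for every $\alpha>0$~\cite{CDT}. With constant diffusion, they do so when $\alpha>2$ and the mass is supercritical~\cite{CHR}. The main analytical result of~\cite{FPZ} concerns the degenerate diffusion of CBO. If $\alpha>2$, the noise and drift parameters satisfy $\sigma^2\le2\lambda$, and the distance between the consensus point and the minimizer is neglected, then solutions of any positive mass lose $L^2$-regularity by an explicit time~$\bar t$.

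The proof in~\cite{FPZ} follows the second-moment method of Toscani~\cite{T}, in the form given in~\cite{TZ}. The same method is used for related models in the later works~\cite{CZ,TH}. One shows that the second moment would reach zero while the mass stays constant. This takes two interpolation inequalities, one for the nonlinear dissipation and one for the $L^2$ norm. Each is obtained by splitting the line at some radius, estimating the two pieces separately and optimizing the radius.

In this work we follow instead a Gaussian average $m(t)$ of the solution. H\"older's inequality bounds the nonlinear term directly by a power of $m$, and in the setting of~\cite{FPZ} one finds $m'\ge\kappa m^{\alpha+1}$ with $\kappa>0$. Since $m$ is a scalar product with $f$, the statement about the $L^2$ norm is immediate. Both interpolation inequalities disappear, and neither conservation of mass nor propagation of moments is used.

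The device is Kaplan's method~\cite{K}, whose version with a Gaussian weight is classical for reaction--diffusion equations~\cite{QS}. J\"ungel and Winkler~\cite{JW} used a superlinear integral inequality for a weighted mass in a fourth-order condensation model. For linear CBO, a bump function serves in~\cite{FKR} to bound the mass near the minimizer from below. The pairing of $x^2f^{\alpha+1}$ with $|x|^{-2/\alpha}$ in H\"older's inequality is a step in the interpolation argument of~\cite{TZ,FPZ}. Our contribution is the observation that, with a Gaussian weight, this step alone closes the estimate.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} contains the whole proof of the main result, Theorem~\ref{thm:main}, and the rest of the paper consists of complements. Section~\ref{sec:point} examines the assumption on the consensus point, and Section~\ref{sec:all} removes the restrictions on $\alpha$ and $\sigma$. Section~\ref{sec:critical} treats the second model of~\cite{FPZ}, with power-law diffusion, for which the range of exponents stated there needs a correction. Section~\ref{sec:marginals} transfers the results to the marginal-based method, and Section~\ref{sec:end} concludes.

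\section{The superlinear CBO model}\label{sec:model}

Let $\mathcal F\colon\R\to\R$ be a cost with a unique global minimizer, which we place at $x_*=0$. Fix $\lambda,\beta,\alpha,\gamma>0$ and $\sigma\ge0$. In the one-dimensional method of~\cite{FPZ} the particles obey
\[
\mathrm dX^i_t=-\lambda(X^i_t-X_\gamma)\bigl(1+\beta K(X^i_t)f_{\epsilon,N}^\alpha(X^i_t)\bigr)\dd t+\sigma H(X^i_t)\dd B^i_t .
\]
Here $K$ and $H$ are nonnegative coefficients, $f_{\epsilon,N}$ is a mollified empirical density, and $X_\gamma$ is the average of the particles with weights $e^{-\gamma\mathcal F}$. The formal mean-field limit, which is our starting point, is
\begin{equation}\label{eq:FP}
\partial_tf=\lambda\,\partial_x\bigl[(x-x_\gamma(t))f(1+\beta Kf^\alpha)\bigr]+\frac{\sigma^2}{2}\,\partial_x^2(H^2f),
\end{equation}
with the consensus point
\begin{equation}\label{eq:xgamma}
x_\gamma(t)=\frac{\intR xe^{-\gamma\mathcal F(x)}f(x,t)\dd x}{\intR e^{-\gamma\mathcal F(x)}f(x,t)\dd x}.
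\end{equation}
The coefficients $K$ and $H$ will always be nonnegative powers of $|x|$. Our estimates do not use~\eqref{eq:xgamma}, so $x_\gamma$ may be any measurable function of time.

\section{Finite time blow-up in one dimension}\label{sec:blowup}

We call $f$ a \emph{solution on $(0,T)$} with datum $f_0$ when the following hold.
\begin{enumerate}
\item[(H1)] The functions $f_0$ on $\R$ and $f$ on $\R\times(0,T)$ are measurable and nonnegative, and $\rho=\intR f_0\dd x\in(0,\infty)$.
\item[(H2)] Both $f$ and $(x-x_\gamma)f(1+\beta Kf^\alpha)$ are integrable on $\R\times(0,T)$ against some weight $(1+|x|)^{-n}$. For every $\varphi\in C_c^\infty(\R)$ and almost every $t$,
\begin{equation}\label{eq:weak}
\intR\varphi f(t)\dd x=\intR\varphi f_0\dd x+\int_0^t\!\!\intR\Bigl[-\lambda(x-x_\gamma)(1+\beta Kf^\alpha)\varphi'+\frac{\sigma^2}{2}H^2\varphi''\Bigr]f\dd x\dd\tau .
\end{equation}
\end{enumerate}
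This class contains the regular solutions considered in~\cite{FPZ}. By truncation, mollification and dominated convergence, \eqref{eq:weak} extends to all $\varphi\in W^{2,\infty}(\R)$ such that $\varphi,\varphi',\varphi''$ decay faster than every power. Relations involving $f(t)$ are understood for almost every~$t$.

\subsection{Loss of \texorpdfstring{$L^2$}{L2}-regularity and evolution of a Gaussian average}\label{sec:main}

As in~\cite[Section~3.1]{FPZ}, let
\begin{equation}\label{eq:setting}
K\equiv1,\qquad H(x)=|x|,\qquad \alpha>2,\qquad \sigma^2\le2\lambda,\qquad V_0:=\intR x^2f_0\dd x<\infty .
\end{equation}
In that paper the terms containing $x_\gamma-x_*$ are discarded, on the grounds of Laplace's principle. We only ask them to be small:
\begin{enumerate}
\item[(H3)] $\displaystyle \mathcal E:=\lambda\int_0^T\!\!\intR|x_\gamma|\,|x|\,f(1+\beta f^\alpha)\dd x\dd t\le \frac{V_0}{15}$.
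\end{enumerate}
The setting of~\cite{FPZ} corresponds to $\mathcal E=0$.

Set
\[
s=\frac{\rho}{3V_0},\qquad \varphi(x)=e^{-sx^2},\qquad m(t)=\intR\varphi f(t)\dd x .
\]
Since $\varphi'=-2sx\varphi$, $\varphi''\ge-2s\varphi$ and $\varphi\le1$, the weak form~\eqref{eq:weak} gives
\begin{equation}\label{eq:test}
m(t)\ge\intR\varphi f_0\dd x-2s\mathcal E+\int_0^t\!\!\intR sx^2\varphi\,\bigl[(2\lambda-\sigma^2)f+2\lambda\beta f^{\alpha+1}\bigr]\dd x\dd\tau .
\end{equation}
By Jensen's inequality and (H3), the first two terms add up to at least $(e^{-1/3}-\frac2{45})\rho\ge\frac23\rho$. The term with $2\lambda-\sigma^2$ is nonnegative. For the last term, H\"older's inequality with respect to $\varphi\dd x$ gives
\begin{equation}\label{eq:holder}
m^{\alpha+1}\le J^\alpha\intR sx^2\varphi f^{\alpha+1}\dd x,\qquad
J=\intR(sx^2)^{-1/\alpha}\varphi\dd x=\frac{\Gamma(\frac12-\frac1\alpha)}{\sqrt s},
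\end{equation}
and $J$ is finite because $\alpha>2$. Hence, with $\mu=\frac23\rho$ and $\kappa=2\lambda\beta J^{-\alpha}$,
\begin{equation}\label{eq:ode}
m(t)\ge\mu+\kappa\int_0^tm^{\alpha+1}\dd\tau .
\end{equation}
The right-hand side $y(t)$ is finite for $t<T$ and satisfies $y'\ge\kappa y^{\alpha+1}$. Thus $0<y(t)^{-\alpha}\le\mu^{-\alpha}-\alpha\kappa t$, and so
\begin{equation}\label{eq:life}
T\le\frac1{\alpha\kappa\mu^\alpha},\qquad m(t)\ge\mu\,(1-\alpha\kappa\mu^\alpha t)^{-1/\alpha}.
\end{equation}
As $m(t)\le\|\varphi\|_{L^2}\|f(t)\|_{L^2}$, we have proved the main result.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:setting}, and let $f$ be a solution on $(0,T)$ satisfying \textup{(H3)}, with any mass $\rho>0$. Then
\[
T\le T_*:=\frac1{2\alpha\lambda\beta}\Bigl[\frac{3\sqrt3}{2}\,\Gamma\Bigl(\frac12-\frac1\alpha\Bigr)\Bigr]^\alpha\frac{V_0^{\alpha/2}}{\rho^{3\alpha/2}},
\]
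and $\|f(t)\|_{L^2}\ge C(1-t/T_*)^{-1/\alpha}$ on $(0,T)$, with $C=C(\rho,V_0)>0$. In particular, no such solution remains in $L^2(\R)$ beyond the time $T_*$.
\end{theorem}

\begin{remark}
The time obtained in~\cite{FPZ} is
\[
\bar t=\frac{(c\,d+d^{-2})^{3\alpha/2}}{2\lambda\beta}\,\frac{V_0^{\alpha/2}}{\rho^{3\alpha/2}},\qquad c=\frac{2\alpha}{\alpha-2},\qquad d=\Bigl(\frac{\alpha+1}{\alpha}\Bigr)^{1/3}.
\]
The arithmetic--geometric mean inequality for $cd/2,\ cd/2,\ d^{-2}$ gives $(cd+d^{-2})^{3/2}\ge\frac{3\sqrt3}2c$. Moreover $\Gamma(\frac12-\frac1\alpha)=c\,\Gamma(1+\frac1c)<c$. Therefore $T_*<\bar t/\alpha$ for every $\alpha>2$.
\end{remark}

\begin{remark}
In~\cite{FPZ} the loss of regularity is expressed by the vanishing of the second moment at $\bar t$, which is impossible for a function of positive mass. That result and Theorem~\ref{thm:main} thus both say that the solution cannot be continued as a function.

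One cannot ask in addition that the $L^2$ norm of a smooth solution diverge at its first singular time. Indeed, let $x_\gamma\equiv0$, $\theta=1/(\alpha+1)$ and $\nu=(1-\theta)(\lambda+\frac{\sigma^2}2(2-\theta))$. For $x\ne0$, the function $u=e^{-\nu t}|x|^\theta f$ solves an equation of the form $\partial_tu=\frac{\sigma^2}2x^2\partial_x^2u+B\,\partial_xu$, and it vanishes at $x=0$. If $u\to0$ at infinity, locally uniformly in time, the maximum principle gives $f\le Ce^{\nu t}|x|^{-\theta}$. Since $2\theta<1$, a smooth solution of bounded mass with this decay stays bounded in $L^2$ until it breaks down.
\end{remark}

\subsection{Role of the consensus point}\label{sec:point}

We keep~\eqref{eq:setting} and the constants $s,J,\kappa$ above. Laplace's principle concerns the size of $x_\gamma$ alone, so it is natural to replace (H3) by $|x_\gamma(t)|\le\delta$, with $0<\delta\le1$. It suffices to flatten the top of the Gaussian. Put
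\[
r=(|x|-\delta)_+,\qquad\varphi=e^{-sr^2},\qquad m(t)=\int_{|x|>\delta}\varphi f(t)\dd x .
\]
We have $-(x-x_\gamma)\varphi'\ge2sr^2\varphi$, $x^2\varphi''\ge-2s(r+\delta)^2\varphi$ and $\varphi\ge e^{-sx^2}$. Also, \eqref{eq:holder} holds on $\{|x|>\delta\}$ with $r$ in place of $x$ and the same $J$. So~\eqref{eq:weak} yields
\[
m(t)\ge e^{-1/3}\rho-\int_{|x|\le\delta}f(t)\dd x-\sigma^2s\delta\int_0^t\!\!\intR(2r+\delta)\varphi f\dd x\dd\tau+\kappa\int_0^tm^{\alpha+1}\dd\tau .
\]
Suppose that $T>T_*$ and, shortening the interval if necessary, that $T\le2T_*$. Let $M$ be the essential supremum of $\|f(t)\|_{L^2}$ on $(0,T)$. By the Cauchy--Schwarz inequality, the two subtracted terms add up to at most $C\sqrt\delta M$, where $C$ depends only on $\sigma,s,T_*$. If $C\sqrt\delta M\le\frac2{45}\rho$, we recover~\eqref{eq:ode} and hence $T\le T_*$, a contradiction. This proves the following.

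\begin{proposition}\label{prop:delta}
Assume~\eqref{eq:setting}. There is $c_0>0$, depending only on $\alpha,\beta,\lambda,\sigma,\rho,V_0$, such that every solution on $(0,T)$ with $T>T_*$ and $|x_\gamma|\le\delta$, where $0<\delta\le1$, satisfies
\[
\operatorname*{ess\,sup}_{0<t<T}\|f(t)\|_{L^2}\ge c_0\,\delta^{-1/2}.
\]
\end{proposition}

Thus, if $x_\gamma\to x_*$ uniformly in time as $\gamma\to\infty$, no $L^2$ bound independent of $\gamma$ holds beyond~$T_*$.

\begin{remark}
Some assumption on $x_\gamma$ is necessary in Theorem~\ref{thm:main}. Let $0<\sigma^2<2\lambda$, $k=2\lambda/\sigma^2$ and $h(x)=x^{-2-k}e^{-k/x}$. Define $f=0$ for $x\le0$ and
\[
f(x)=h(x)\Bigl(1+\alpha\beta k\int_1^x\frac{\xi-1}{\xi^2}\,h^\alpha(\xi)\dd\xi\Bigr)^{-1/\alpha}\le h(x)\qquad\text{for }x>0 .
\]
This function is smooth and bounded, has finite mass and second moment, and satisfies $(x^2f)'=-k(x-1)f(1+\beta f^\alpha)$. It is therefore a steady state of~\eqref{eq:FP} with $x_\gamma\equiv1$.

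Now consider the convex set of continuous functions $w$ with $w(0)=1$ and $0<w<1$ elsewhere. Such functions approximate almost everywhere the indicator of $(0,1)$, and also that of $(1,\infty)$. So $\intR(x-1)wf\dd x$ takes both signs, and it vanishes for some $w$. Given any $\gamma>0$, the cost $\mathcal F=-\gamma^{-1}\log w$ has its unique minimizer at $0$, and $f$ is a stationary solution of the coupled problem \eqref{eq:FP}--\eqref{eq:xgamma}.
\end{remark}

\subsection{Arbitrary exponent and noise}\label{sec:all}

For the rest of Section~\ref{sec:blowup} let $x_\gamma\equiv0$. We first repeat the computation for $H=|x|^\eta$ and a more general test function. For $R>0$ and $0<p\le2$ with $p+2\eta\ge2$, set
\[
z=|x/R|^p,\qquad\varphi=e^{-z},\qquad m(t)=\intR\varphi f(t)\dd x,\qquad m_0=\intR\varphi f_0\dd x>0 .
\]
Away from the origin, $-x\varphi'=pz\varphi$ and $x^2\varphi''=pz(pz+1-p)\varphi$. We claim that
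\begin{equation}\label{eq:general}
m(t)\ge m_0+p\int_0^t\!\!\intR\Bigl[\lambda(1+\beta Kf^\alpha)+\frac{\sigma^2H^2}{2x^2}(pz+1-p)\Bigr]z\varphi f\dd x\dd\tau,
\end{equation}
with equality if $p\ge1$.

To see this, use in~\eqref{eq:weak} the function $\varphi_\epsilon(x)=\varphi(r_\epsilon)$, where $r_\epsilon=(x^2+\epsilon^2)^{1/2}$. It satisfies
\[
|\varphi_\epsilon'|\le Cr_\epsilon^{p-1}\varphi_\epsilon,\qquad H^2|\varphi_\epsilon''|\le Cr_\epsilon^{p+2\eta-2}(1+r_\epsilon^p)\varphi_\epsilon .
\]
As $\epsilon\to0$, dominated convergence applies to every term, except to the drift term when $p<1$. That term has a nonnegative integrand, so Fatou's lemma gives the claim. Finally, H\"older's inequality now reads
\begin{equation}\label{eq:holder2}
m^{\alpha+1}\le J^\alpha\intR zK\varphi f^{\alpha+1}\dd x,\qquad J=\intR(zK)^{-1/\alpha}\varphi\dd x .
\end{equation}

For $K\equiv1$ and $H=|x|$, choose $R=1$ and $p=\min\{1,\alpha/2\}$. The diffusion term in~\eqref{eq:general} is nonnegative because $p\le1$, and $J$ is finite because $p<\alpha$. We obtain~\eqref{eq:ode} with $\mu=m_0$ and $\kappa=p\lambda\beta J^{-\alpha}$. The step from~\eqref{eq:ode} to~\eqref{eq:life} is valid for all positive $\alpha,\mu,\kappa$, which gives the next result.

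\begin{theorem}\label{thm:all}
Let $K\equiv1$, $H=|x|$ and $x_\gamma\equiv0$. For all $\alpha>0$ and $\sigma\ge0$, every solution on $(0,T)$ satisfies
\[
T\le\frac1{p\alpha\lambda\beta}\Biggl(\frac{2\,\Gamma(\frac1p-\frac1\alpha)}{p\intR e^{-|x|^p}f_0\dd x}\Biggr)^{\alpha},\qquad p=\min\{1,\alpha/2\}.
\]
\end{theorem}

The exponent $\alpha=2$ is therefore not critical for this diffusion. Every solution breaks down, as in the diffusionless equation of~\cite{CDT}.

\subsection{Power-law diffusion and critical mass}\label{sec:critical}

The second model of~\cite[Section~3.2]{FPZ} has $x_\gamma\equiv0$ and
\begin{equation}\label{eq:setting2}
H=|x|^\eta,\qquad K=H^{2\alpha},\qquad0\le\eta<\tfrac12,\qquad\sigma>0,\qquad U_0:=\intR|x|^{2+2\eta}f_0\dd x<\infty .
\end{equation}
We take
\[
p=2-2\eta,\qquad R=(U_0/\rho)^{1/(2+2\eta)},\qquad\alpha_\eta=\frac{2-2\eta}{1-2\eta}.
\]
The integral $J$ in~\eqref{eq:holder2} is finite exactly when $\alpha>\alpha_\eta$, and then
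\[
J=\frac{R^{1-2\eta}}{1-\eta}\,\Gamma\Bigl(\frac1{\alpha_\eta}-\frac1\alpha\Bigr).
\]
Since $p>1$, equality holds in~\eqref{eq:general}, so $m$ has an absolutely continuous representative with $m(0)=m_0$. Using $zH^2/x^2=R^{-p}$, we get
\[
m'\ge\kappa m^{\alpha+1}-bm,\qquad\kappa=p\lambda\beta J^{-\alpha},\qquad b=\frac{\sigma^2}2\,p(p-1)R^{-p}.
\]
As $p\le2+2\eta$, Jensen's inequality gives first $\intR zf_0\dd x\le\rho$ and then $m_0\ge\mu:=\rho/e$.

Suppose that $\omega:=\kappa\mu^\alpha-b>0$. Then $m'>0$ whenever $m$ is close to $\mu$, so $m$ never falls below $\mu$. Hence $m'\ge\omega\mu^{-\alpha}m^{\alpha+1}$, and~\eqref{eq:life} applies with $\omega\mu^{-\alpha}$ in place of $\kappa$. Moreover $m\le\|\varphi/H\|_{L^2}\|Hf\|_{L^2}$, and $\varphi/H\in L^2$ because $\eta<\frac12$. Writing out the condition $\omega>0$, we arrive at the following.

\begin{theorem}\label{thm:weighted}
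Assume~\eqref{eq:setting2}, $x_\gamma\equiv0$ and $\alpha>\alpha_\eta$. If
\begin{equation}\label{eq:threshold}
\rho^\alpha>\frac{\sigma^2(1-2\eta)}{2\lambda\beta}\Bigl[\frac{e}{1-\eta}\,\Gamma\Bigl(\frac1{\alpha_\eta}-\frac1\alpha\Bigr)\Bigr]^\alpha R^{(1-2\eta)(\alpha-\alpha_\eta)},
\end{equation}
then every solution on $(0,T)$ satisfies $T\le1/(\alpha\omega)$ and $\|Hf(t)\|_{L^2}\ge C(1-\alpha\omega t)^{-1/\alpha}$ for some $C>0$.
\end{theorem}

Condition~\eqref{eq:threshold} holds when $U_0$ is small for a given mass, and when the mass is large for a given $U_0/\rho$. These are the two regimes in which~\cite{FPZ} obtains loss of weighted $L^2$-regularity.

\begin{remark}
In~\cite{FPZ} that conclusion is stated for $\eta<\frac14$ and all $\alpha>2$. We do not claim it for $2<\alpha\le\alpha_\eta$, where the large-mass criterion is in fact false. The steady states, a family computed in~\cite{FPZ}, are
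\[
f_A=|x|^{-2\eta}g_A,\qquad g_A=\Bigl(A\exp\Bigl\{\frac{2\lambda\alpha}{p\sigma^2}|x|^p\Bigr\}-\beta\Bigr)^{-1/\alpha},\qquad A>\beta .
\]
Indeed $\lambda x|x|^{-2\eta}g_A(1+\beta g_A^\alpha)+\frac{\sigma^2}2g_A'=0$. Each $f_A$ has finite mass and satisfies $Hf_A\in L^2$. As $A\downarrow\beta$ they increase to a profile of order $|x|^{-2\eta-p/\alpha}$ at the origin. Its mass, the critical mass, is finite if and only if $\alpha>\alpha_\eta$.

For $2<\alpha\le\alpha_\eta$, the mass of $f_A$ therefore tends to infinity, whereas $\intR H^2f_A$, $\intR H^4f_A$ and $\intR x^2H^2f_A$ have finite positive limits. The large-mass criterion of~\cite{FPZ} has the form
\[
\rho^{\alpha/2}>C\,(U_0/\rho)^{(\alpha-2)/2}\Bigl(\intR H^4f_0\dd x\Bigr)\Bigl(\intR H^2f_0\dd x\Bigr)^{-3\alpha/2},
\]
so it is met by the stationary solution $f_A$ for $A$ close to $\beta$. The argument given there bounds the decreasing quantity $\intR H^2f(t)\dd x$ from below by its initial value.
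\end{remark}

\section{Finite time blow-up of the marginals}\label{sec:marginals}

In several dimensions, the marginal-based method of~\cite[Section~4]{FPZ} leads to one equation for each marginal density $f^j$:
\[
\partial_tf^j=\lambda\,\partial_x\bigl[(x-x^j_\gamma(t))f^j\bigl(1+\beta K(f^j)^\alpha\bigr)\bigr]+\frac{\sigma^2}2\,\partial_x^2(H^2f^j).
\]
These equations interact only through the components $x_\gamma^j$ of the consensus point. Each is an instance of~\eqref{eq:FP}, and our estimates did not use the formula for $x_\gamma$. With the minimizer at the origin, Theorems~\ref{thm:main}, \ref{thm:all} and~\ref{thm:weighted} and Proposition~\ref{prop:delta} therefore apply to every marginal that satisfies their hypotheses. The constants do not depend on the dimension.

\section{Conclusions and perspectives}\label{sec:end}

The finite-time loss of $L^2$-regularity in superlinear CBO follows from one Gaussian test function and one application of H\"older's inequality. Changing the power in the exponential shows that the conditions $\alpha>2$ and $\sigma^2\le2\lambda$ are unnecessary when the consensus point is at the minimizer. For power-law diffusion, the same computation works in exactly the range of exponents where the critical mass is finite.

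As in~\cite{FPZ}, closeness of the consensus point to the minimizer is an assumption here, and the steady state of Section~\ref{sec:point} shows that it cannot simply be dropped. It would be useful to derive it from conditions on the cost and the datum. Another open direction is the continuation of solutions as measures after blow-up, which is known without diffusion~\cite{CDT} and for constant diffusion~\cite{CHR}.

\end{document}
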